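# Order-Free Learning and Testing of $T$-Value Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is *$T$-value* if its positive probabilities take at most $T$ values. These are the histograms of an unordered alphabet, and Hao and Orlitsky showed that they are easy instances of competitive estimation. This paper asks how many samples it takes to find this structure, and how many to verify it. For every fixed $T\ge2$, we answer both questions up to constant factors, jointly in the alphabet size $k$ and the accuracy $\varepsilon$. Only the case $T=1$ was previously known.

At small constant accuracy, counting moments suggests that testing takes $k^{1-1/(2T+1)}$ samples. This is right for $T\le2$, but for $T\ge3$ the answer is $k^{1-1/(4T-3)}$, because one probability value can be spent on masking the others. Learning the probability multiset takes $k^{3/4}$ samples for $T=2$ and $k^{1-1/(4T-5)}$ for $T\ge3$. All the upper bounds come from a single confidence set. It yields an estimator that is optimal for every $T\ge2$ without knowing $T$, and an optimal error certificate that is valid for every distribution.

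## 1. Introduction

Structural assumptions can greatly reduce the cost of inference over large alphabets. Most of them refer to an order on the symbols, which words and species do not have. Hao & Orlitsky (2019) therefore studied structures that hold under an unknown order. The following subsections describe the simplest of these, pose two questions about it, and review what is known.

### 1.1. $T$-Value Distributions

Let $\Delta_k$ be the set of distributions over $[k]:=\{1,\dots,k\}$, and let $|p-q|$ denote $\ell_1$-distance. Write $\mathcal V_k^T$ for the set of $T$-value distributions in $\Delta_k$. Each of them becomes a histogram with at most $T$ nonzero pieces once the symbols are suitably ordered.

This structure does not help to learn $p$ itself, since the standard $\Omega(k/\varepsilon^2)$ lower bound uses only two probability values. It may, however, help to learn the values and how many symbols carry each, which determine every symmetric property of $p$. The appropriate loss is the *sorted distance*
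$$\rho(p,q):=\min_{\sigma}\sum_{x\in[k]}|p_x-q_{\sigma(x)}|,$$
where $\sigma$ ranges over permutations of $[k]$. Given i.i.d. samples from $p$, we consider two tasks.

- **Learning.** Given that $p\in\mathcal V_k^T$, output $\hat p$ with $\rho(p,\hat p)\le\varepsilon$.
- **Testing.** Accept if $p\in\mathcal V_k^T$, and reject if $|p-q|>\varepsilon$ for all $q\in\mathcal V_k^T$.

The *sample complexity* of a task is the least sample size at which some algorithm succeeds with probability at least $2/3$ for every admissible $p$.

### 1.2. Previous Works

**Competitive.** Hao & Orlitsky (2019) gave an estimator whose KL-risk exceeds that of the best natural estimator by $\tilde{\mathcal O}((T/n)^{2/3})$ on $\mathcal V_k^T$. Competitive guarantees were developed further by Hao & Orlitsky (2020) and Han et al. (2025). Such guarantees neither recover the $T$ values nor show that there are only $T$ of them.

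**Known order.** Histograms with $T$ pieces can be learned from $\mathcal O(T/\varepsilon^2)$ samples (Acharya et al., 2017). Testing them takes $\tilde\Theta(\sqrt{kT}/\varepsilon+T/\varepsilon^2+\sqrt k/\varepsilon^2)$ samples (Canonne et al., 2022). These algorithms pool neighboring symbols, so they need the order.

**One value.** Testing $\mathcal V^1_k$ is the generalized uniformity problem of Batu & Canonne (2017). Diakonikolas et al. (2018) determined its complexity, $\Theta(k^{2/3}/\varepsilon^{4/3}+k^{1/2}/\varepsilon^2)$. Learning $\mathcal V_k^1$ to constant accuracy takes $\Theta(\sqrt k)$ samples, by counting collisions.

**No structure.** The multiset of an arbitrary distribution can be learned from $\Theta(k/(\varepsilon^2\log k))$ samples when $\varepsilon$ is not too small (Valiant & Valiant, 2017; Han et al., 2018). To our knowledge, this was the best upper bound for either task when $T\ge2$.

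**Finite mixtures.** The multiplicities of a $T$-value distribution resemble $k$ draws from a $T$-component Poisson mixture. For regular mixtures with parameters in a fixed compact range, the optimal Wasserstein error from $k$ draws is $k^{-1/(4T-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020a). This rate predicts one of our three terms. Here, however, the Poisson means can lie anywhere in $[0,n]$, and the other two terms come from means that tend to zero.

## 2. New Results

### 2.1. Definitions

**Sampling.** The multiplicity $N_x$ is the number of times symbol $x$ appears. The prevalence $\Phi_\mu$ is the number of symbols of multiplicity $\mu$. Our procedures use Poisson sampling with mean $n\ge1$, so that the $N_x\sim\mathrm{Poi}(np_x)$ are independent. A fixed sample of size $2n$ simulates this, except with probability at most $1/n$. We write $\mathrm{poi}(t,\mu):=e^{-t}t^\mu/\mu!$.

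**Rates.** For an integer $r\ge3$, let
$$\mathsf n_r(k,\varepsilon):=\Big(\frac k{\varepsilon^2}\Big)^{1-\frac1{r+1}}+\frac{k^{1-\frac1r}}{\varepsilon^2}+\frac{k^{1-\frac1{2r-3}}}{\varepsilon^{1+\frac1{2r-3}}}.$$
We call these the *sparse*, *dense*, and *masked* terms. Solving each for $\varepsilon$ gives the error rate
$$e_r(n,k):=\frac1n\Big(k^{\frac12}n^{\frac12-\frac1{2r}}+n^{\frac12}k^{\frac12-\frac1{2r}}+k^{\frac{r-2}{r-1}}n^{\frac1{2r-2}}\Big).$$
Each term of $e_r$ decays at least as fast as $n^{-1/2}$. Hence, for $C\ge1$, the condition $n\ge C^2\mathsf n_r(k,\varepsilon)$ implies $e_r(n,k)\le3\varepsilon/C$.

**Constants.** The symbols $\lesssim$, $\asymp$, $\mathcal O$, $\Omega$, and $\Theta$ in our results hide constants that depend only on $T$.

### 2.2. Main Results

**Theorem 1.** *For every $T\ge2$, there are $k_T$ and $\varepsilon_T>0$ such that for all $k\ge k_T$ and $0<\varepsilon\le\varepsilon_T$:*

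- *the sample complexity of learning $\mathcal V_k^T$ is $\Theta(\mathsf n_{2T-1}(k,\varepsilon))$;*
- *the sample complexity of testing $\mathcal V_k^T$ is $\Theta(\mathsf n_{2T}(k,\varepsilon))$.*

*The testing lower bound holds even if $p$ is promised to be $(T+1)$-value.*

The upper bounds follow from one construction that depends on neither $T$ nor $\varepsilon$.

**Theorem 2.** *There is an explicit set $\mathcal C\subseteq\Delta_k$, determined by $n$, $k$, and the prevalences, with the following properties.*

*(a) For every $p\in\Delta_k$, we have $p\in\mathcal C$ with probability at least $9/10$.*

*(b) For every sample, every $T\ge2$, and all $q,q'\in\mathcal C$,*
$$\rho(q,q')\lesssim\begin{cases}e_{2T}(n,k)&\text{if } q \text{ is } T\text{-value},\\ e_{2T-1}(n,k)&\text{if both are } T\text{-value}.\end{cases}$$

**A break at three values.** For small constant $\varepsilon$, the exponents of $k$ are as follows. The column $T=1$ is from prior work.

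| $T$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Learning | 1/2 | 3/4 | 6/7 | 10/11 | 14/15 |
| Testing | 2/3 | 4/5 | 8/9 | 12/13 | 16/17 |

The sequence $1/2,2/3,3/4,4/5$ does not continue with $5/6$. Corollary 5 shows that it would if all probabilities were $\mathcal O(1/k)$.

**Three accuracy regimes.** For $T\ge3$, each term of $\mathsf n_r$ dominates in some range of $\varepsilon$.

*Example:* Testing for three values takes $\Theta(k^{8/9}/\varepsilon^{10/9})$ samples when $\varepsilon\ge k^{-1/19}$. It takes $\Theta(k^{6/7}/\varepsilon^{12/7})$ when $k^{-1/12}\le\varepsilon\le k^{-1/19}$, and $\Theta(k^{5/6}/\varepsilon^2)$ for smaller $\varepsilon$.

**Learning before verifying.** An estimator can be accurate well before it can certify its accuracy (Corollary 4).

*Example:* The multiset of a 2-value distribution is learned to constant accuracy from $\Theta(k^{3/4})$ samples. Certifying that accuracy without assuming the structure takes $\Theta(k^{4/5})$.

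**Outline.** Section 3 derives the implications of the two theorems, and Section 4 constructs $\mathcal C$. Appendix A proves Theorem 2(b), Appendix B proves the lower bounds, and Appendix C proves the last two corollaries.

## 3. Implications

### 3.1. Learning Without Knowing $T$

Let $\hat p$ be a member of $\mathcal C$ with the fewest distinct positive values, chosen arbitrarily in $\Delta_k$ if $\mathcal C$ is empty. If $p\in\mathcal C$ is $T$-value, then so is $\hat p$. Theorem 2 therefore gives the learning upper bound.

**Corollary 1.** *For every $T\ge2$ and $p\in\mathcal V_k^T$, with probability at least $9/10$,*
$$\rho(p,\hat p)\lesssim e_{2T-1}(n,k).$$

This local guarantee can be combined with any global one. Suppose an estimator $\tilde p$ satisfies $\rho(p,\tilde p)\le e^*$ with probability at least $9/10$ for every $p\in\Delta_k$. For instance, $\tilde p$ may be min-max optimal. Let $\hat p'$ have the fewest values among the members of $\mathcal C$ within distance $e^*$ of $\tilde p$. The same argument and a union bound give the following.

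**Corollary 2.** *For every $p\in\Delta_k$, with probability at least $4/5$, we have $\rho(p,\hat p')\le2e^*$, and also $\rho(p,\hat p')\lesssim e_{2T-1}(n,k)$ for every $T\ge2$ such that $p\in\mathcal V_k^T$.*

### 3.2. Testing and Certificates

Consider the tester that accepts exactly when $\mathcal C$ contains a $T$-value distribution. Since $\mathcal V_k^T$ is closed under permutations, Theorem 2 gives the testing upper bound.

**Corollary 3.** *Let $T\ge2$. With probability at least $9/10$, the tester accepts if $p\in\mathcal V_k^T$, and rejects if the $\ell_1$-distance from $p$ to $\mathcal V_k^T$ exceeds $C_T\,e_{2T}(n,k)$, for a constant $C_T$.*

The excess-loss bound of Hao & Orlitsky (2019) can be computed from the sample. In that spirit, call a statistic $R$ a *certificate* for an estimator $\tilde p$ if $\rho(p,\tilde p)\le R$ with probability at least $9/10$ for every $p\in\Delta_k$.

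**Corollary 4.** *The statistic $R:=\sup_{q\in\mathcal C}\rho(\hat p,q)$ is a certificate for $\hat p$. For every $T\ge2$ and $p\in\mathcal V_k^T$, it satisfies $R\lesssim e_{2T}(n,k)$ with probability at least $9/10$.*

*Conversely, let $k\ge k_T$ and $\varepsilon\le\varepsilon_T/2$. If any estimator has a certificate that is at most $\varepsilon$ with probability $9/10$ throughout $\mathcal V_k^T$, then $n\gtrsim\mathsf n_{2T}(k,\varepsilon)$.*

The first part holds whenever $p\in\mathcal C$. For the converse, accept when the certificate is at most $\varepsilon$ and the estimate is within $\varepsilon$ of $\mathcal V_k^T$. This tests $\mathcal V_k^T$ at accuracy $2\varepsilon$ with error probability at most $1/5$, so Theorem 1 applies.

### 3.3. Flat Distributions and Entropy

The masked term is due entirely to probabilities much larger than $1/k$.

**Corollary 5.** *Fix $K\ge3$. Under the promise $\max_xp_x\le K/k$, Theorem 1 holds with the masked term deleted and with constants that also depend on $K$.*

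The learning exponent already appears when estimating a single familiar property.

**Corollary 6.** *Fix $T\ge2$. Estimating the entropy of $p\in\mathcal V_k^T$ to a sufficiently small constant accuracy has sample complexity $k^{1-1/\max\{2T,\,4T-5\}}$, up to logarithmic factors.*

## 4. The Confidence Set

For $\mu\ge0$, define the tail prevalence and its expectation under $q$:
$$S_\mu:=\sum_{\mu'>\mu}\Phi_{\mu'},\qquad s_\mu(q):=\sum_{x}\Pr(\mathrm{Poi}(nq_x)>\mu).$$

**Intuition.** Let $r=2T-1$ for learning and $r=2T$ for testing. Suppose first that all the means $np_x$ are of order $b:=n/k\ll1$. Then $S_\mu$ essentially counts $(\mu+1)$-wise collisions, and its mean and variance are of order $nb^\mu$. Two distributions that must be told apart can share their first $r$ power sums. The first informative statistic is then $S_r$, and it requires $nb^r\gtrsim1$.

An adversary can instead spend one value on about $n$ symbols of probability about $1/n$. The remaining light symbols can share only $r-2$ power sums, so they shift $S_{r-2}$ by about $nb^{r-2}$. But the heavy symbols add noise of order $\sqrt n$ to that statistic. Detection now requires $nb^{2r-4}\gtrsim1$, which is the stronger condition exactly when $r\ge5$.

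Hiding light symbols behind heavy ones is familiar from closeness testing (Batu et al., 2013; Valiant, 2011). Here the mask costs one of the $T$ values, which is why it pays only from $T=3$ on.

**Details.** Let the subscript $(x)$ denote the $x$-th largest entry of a vector. The set $\mathcal C$ consists of all $q\in\Delta_k$ such that, for all $\mu\ge0$ and $x\in[k]$,
$$|S_\mu-s_\mu(q)|\le121\sqrt k,\tag{C1}$$
$$\big|\sqrt{S_\mu}-\sqrt{s_\mu(q)}\big|\le9(\mu+1),\tag{C2}$$
$$\big|\sqrt{N_{(x)}}-\sqrt{nq_{(x)}}\big|\le1+\sqrt{\log(60k)}.\tag{C3}$$
Choosing the simplest member of a Kolmogorov band such as (C1) is an idea of Donoho (1988). Condition (C2) tightens the band where collisions are rare, and (C3) controls outliers. The next lemma contains Theorem 2(a).

**Lemma 1.** *With probability at least $9/10$, the set $\mathcal C$ contains every $q\in\Delta_k$ with $|p-q|\le1/n$.*

*Proof.* Replacing $p$ by such a $q$ changes each left-hand side by at most $1$. It thus suffices to verify the conditions for $p$, with right-hand sides $120\sqrt k$, $8(\mu+1)$, and $\sqrt{\log(60k)}$. We show that each fails with probability at most $1/30$.

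The sets $\{x:N_x>\mu\}$ are nested. By symmetrization, $\mathbb E\sup_\mu|S_\mu-s_\mu(p)|$ is at most twice the expected maximal displacement of a $k$-step simple random walk. Doob's inequality bounds this by $4\sqrt k$, and Markov's inequality applies.

Each $S_\mu$ is a sum of independent indicators, so
$$\mathbb E\big(\sqrt{S_\mu}-\sqrt{s_\mu(p)}\big)^2\le \mathrm{Var}(S_\mu)/s_\mu(p)\le1.$$
The second condition therefore fails with probability at most $\sum_\mu(8(\mu+1))^{-2}<1/30$.

Finally, the Poisson Chernoff bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
$$\Pr\big(|\sqrt{N_x}-\sqrt{np_x}|>u\big)\le2e^{-u^2}.$$
Take a union bound over $x$. Sorting two vectors does not increase their $\ell_\infty$-distance. ∎

**Computation.** Every $t$-value distribution is within $1/n$ of one built from $t$ uniform groups whose masses are multiples of $1/(t\lceil n\rceil)$. By Lemma 1, Corollaries 1 and 3 remain valid if we search only these candidates, for $t=1,2,\dots$ in turn. Up to permutation, there are $(Tnk)^{\mathcal O(T)}$ candidates with $t\le T$. Conditions (C1) and (C2) hold automatically once $\mu\ge\max\{n,N_{(1)}\}$.

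## 5. Future Directions

Our constants depend on $T$, and the lower bounds require $\varepsilon\le\varepsilon_T$. Some such restriction is necessary. Every distribution is $\varepsilon$-close to one with $\mathcal O(\log(k/\varepsilon)/\varepsilon)$ values, so testing eventually becomes trivial as $T$ grows. We do not determine the complexity along this transition.

It also remains open whether the optimal rates can be attained in near-linear time, and what the corresponding learning rate is for log-concave distributions under an unknown order.

## Appendix A. Proof of Theorem 2(b)

### A.1. Reduction to One Function

Fix $q,q'\in\mathcal C$ with $q$ being $T$-value. For the first claim, set $r=2T$. For the second, set $r=2T-1$ and assume by symmetry that $\max_xq_x\le\max_xq'_x$. Define
$$\lambda:=nq,\qquad\lambda':=nq',\qquad A:=\max_x\lambda_x,\qquad a:=\min\{A,1\}.$$
If $n<k^{r/(r+1)}$, then $e_r(n,k)>1$ and there is nothing to prove. So assume $n\ge k^{r/(r+1)}$. Since $A\ge n/k$, this implies $na^r\ge1$.

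For $t>0$, let
$$G(t):=\#\{x:\lambda_x>t\}-\#\{x:\lambda'_x>t\}.$$
Integrals without limits are over $(0,\infty)$. The optimal permutation in $\rho$ matches the sorted entries, so
$$n\rho(q,q')=\int|G|,\qquad |G(t)|\le\min\{k,n/t\}.\tag1$$

The derivative of $\Pr(\mathrm{Poi}(t)>\mu)$ is $\mathrm{poi}(t,\mu)$. Hence
$$g_\mu:=\int\mathrm{poi}(t,\mu)G(t)\,dt=s_\mu(q)-s_\mu(q').$$
By (C1),
$$|g_\mu|\lesssim\sqrt k\qquad\text{for all }\mu.\tag2$$
By (C2), $|g_\mu|\lesssim\sqrt{s_\mu(q)}+1$ for $\mu\le r$. Also $\Pr(\mathrm{Poi}(t)>\mu)\le t\min\{t,1\}^\mu$, so $s_\mu(q)\le na^\mu$. Therefore
$$|g_\mu|\lesssim\sqrt{na^\mu}\qquad\text{for }\mu\le r.\tag3$$

We bound $\int|G|$ separately on the intervals
$$I_0:=[0,a/4],\qquad I_1:=[a/4,8],\qquad I_j:=[2j^2,2(j+1)^2]\quad(j\ge2).$$

### A.2. Three Lemmas

We follow the classical moment-problem device of integrating $G$ against a polynomial of the same sign. A function has *constant sign* if it is nonnegative almost everywhere or nonpositive almost everywhere.

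**Lemma 2.** *There are $y_1,\dots,y_r\in[-A,A]$, with $|y_r|=A$, such that:*

1. *$G(t)\prod_{i=1}^r(t-y_i)$ has constant sign on $(0,\infty)$;*
2. *if $y_1>0$, then $|G|$ is non-increasing on $(0,y_1)$;*
3. *if $y_{r-1}>0$, then $|G|$ is non-decreasing on $(y_{r-1},A)$.*

*Proof.* We first choose knots $0\le z_1\le\dots\le z_r=A$.

Suppose $r=2T$. Let $v_1<\dots<v_{T'}=A$ be the positive values of $\lambda$, and let $v_0=0$. On $(v_{i-1},v_i)$ the function $G$ is non-decreasing. Choose $u_i\in[v_{i-1},v_i]$ such that $G\le0$ on $(v_{i-1},u_i)$ and $G\ge0$ on $(u_i,v_i)$. The knots are $u_1,v_1,\dots,u_{T'},v_{T'}$.

Suppose $r=2T-1$. The knots are the positive values of $\lambda$, together with those of $\lambda'$ that are strictly below $A$. There are at most $T-1$ of the latter, since $\max_x\lambda'_x\ge A$. Here $G$ is constant before the first knot and between consecutive knots.

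In both cases, prepend zeros until there are $r$ knots. Since $G\le0$ beyond $A$, it has constant sign on each of the $r+1$ resulting intervals. Moreover, $|G|$ is non-increasing on $(0,z_1)$ and non-decreasing on $(z_{r-1},A)$.

Assign to each interval, even an empty one, a sign consistent with $G$. Set $y_i=z_i$ if the two intervals adjacent to $z_i$ have different signs, and $y_i=-z_i$ otherwise. ∎

A polynomial with all $r$ roots is too small near them to give the optimal rate. The monotonicity in Lemma 2 lets us remove one root.

**Lemma 3.** *Let $y>0$, and let $Q$ be a polynomial of degree less than $r$ such that $(t-y)QG$ has constant sign. Let $J\subset(0,\infty)$ be an open interval of length $\ell$, with $y$ as an endpoint, on which $|G(t)|$ is non-decreasing in $|t-y|$. Let $w\ge0$ be bounded, with $\sup_Jw\lesssim\inf_Jw$. Then*
$$\ell\int w|QG|\lesssim\Big|\int w\,(t-y)QG\Big|+\ell\,\Big|\int wQG\Big|.$$

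*Proof.* Let $J_1$ be the half of $J$ next to $y$, and let $J_2$ be the other half. Equivalence of norms on polynomials of degree less than $r$ gives, after rescaling, $\int_{J_1}|Q|\lesssim\int_{J_2}|Q|$. By the assumptions on $G$ and $w$, it follows that $\int_{J_1}w|QG|\lesssim\int_{J_2}w|QG|$.

Let $H$ be whichever of $(0,y)$ and $(y,\infty)$ contains $J$. Since $|t-y|\ge\ell/2$ on $H\setminus J_1$,
$$\ell\int_Hw|QG|\lesssim\ell\int_{H\setminus J_1}w|QG|\le2\Big|\int w\,(t-y)QG\Big|.$$
Outside $H$, the function $QG$ has constant sign, so
$$\int_{H^c}w|QG|\le\Big|\int wQG\Big|+\int_Hw|QG|.$$
Combining the two bounds proves the lemma. ∎

**Lemma 4.** *Let $1\le d\le r$, and suppose $|G|\le M$ on an interval $I$ of length at most $8s$. If, for some reals $u_1,\dots,u_d$ and some $\theta>0$,*
$$\int_I|G(t)|\prod_{i=1}^d\min\Big\{1,\frac{|t-u_i|}s\Big\}\,dt\le s\theta,$$
*then $\int_I|G|\lesssim sM^{d/(d+1)}\theta^{1/(d+1)}$.*

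*Proof.* If $\theta\ge M$, use the bound $8sM$. Otherwise let $\delta:=(\theta/M)^{1/(d+1)}<1$. Points within $\delta s$ of some $u_i$ contribute at most $2d\delta sM$. The remaining points contribute at most $s\theta/\delta^d=\delta sM$. ∎

### A.3. Small Probabilities

In this subsection, set
$$w(t):=e^{-t},\qquad L_i(t):=\frac{t-y_i}{\max\{1,|y_i|\}},\qquad P:=\prod_{i=1}^rL_i,\qquad P_i:=P/L_i.$$
On $[0,8]$, we have $w\asymp1$ and $|L_i(t)|\gtrsim\min\{1,|t-y_i|\}$.

Each $L_i$ has slope at most $1$ and constant term at most $a$ in absolute value. In a product of $d$ of them, the coefficient of $t^\mu$ is therefore $\mathcal O(a^{d-\mu})$. Since $\int wt^\mu G=\mu!\,g_\mu$, inequality (3) shows that the product integrates against $wG$ to $\mathcal O(\sqrt{na^d})$. Writing $\theta:=\sqrt{na^r}$ and using the constant sign of $PG$, we obtain
$$\int w|PG|\lesssim\theta,\qquad a\Big|\int wP_iG\Big|\lesssim\theta\quad\text{for every }i.\tag4$$

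**The interval $I_0$.** We claim that $a\int_{I_0}|P_{r-1}G|\lesssim\theta$. There are three cases, each of which uses (4).

- If $y_{r-1}\le0$, then $P_{r-1}G$ has constant sign.
- If $y_{r-1}\ge a/2$, then $|L_{r-1}|\gtrsim a$ on $I_0$.
- Otherwise, apply Lemma 3 with $Q=P_{r-1}$ and $J=(y_{r-1},y_{r-1}+a/2)$, which lies in $(y_{r-1},A)$.

Because $|y_r|=A$, we also have $|L_r|\gtrsim a$ on $I_0$. Hence
$$\int_{I_0}|G|\prod_{i\le r-2}|L_i|\lesssim\theta/a^2.$$
Lemma 4, with $s=1$, $d=r-2$, and $M=k$, gives
$$\int_{I_0}|G|\lesssim k^{\frac{r-2}{r-1}}\big(na^{r-4}\big)^{\frac1{2r-2}}.\tag5$$

For $r\ge4$, this is at most the masked term of $ne_r(n,k)$. For $r=3$, use $a\ge\min\{1,n/k\}$ and $n\ge k^{3/4}$. The right-hand side is then at most $\max\{k^{1/2}n^{1/4},k^{3/4}\}\le k^{1/2}n^{1/3}$, which is the sparse term.

**The interval $I_1$.** We claim that $a\int_{I_1}|P_1G|\lesssim\theta$. If $y_1\le a/8$ or $y_1\ge9$, then $|L_1|\gtrsim a$ on $I_1$, and (4) suffices. Otherwise, apply Lemma 3 and (4) with $Q=P_1$ and $J=(y_1-a/8,y_1)$, noting that $(t-y_1)P_1=\max\{1,y_1\}P$.

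Lemma 4, with $s=1$, $d=r-1$, and $M=\min\{k,4n/a\}$, now gives
$$\int_{I_1}|G|\lesssim M^{1-\frac1r}(\theta/a)^{\frac1r}=M^{\frac12}(Ma)^{\frac12-\frac1r}n^{\frac1{2r}}\lesssim k^{\frac12}n^{\frac12-\frac1{2r}}.\tag6$$

### A.4. Large Probabilities

Fix $j\ge2$. Let $m:=j^2$, and now set $w(t):=\mathrm{poi}(t/2,m)$. Stirling's formula and the bounds
$$e^{-(u-m)^2/u}\le\frac{\mathrm{poi}(u,m)}{\mathrm{poi}(m,m)}\le1$$
show that $w\asymp1/j$ within distance $2j$ of $I_j$.

The next lemma converts (2) into a bound on local moments. Its proof uses one half of a count to localize and the other to estimate a polynomial, as in local moment matching (Han et al., 2018).

**Lemma 5.** *For $0\le d\le r$,*
$$\Big|\int w(t)\Big(\frac{t-2m}j\Big)^dG(t)\,dt\Big|\lesssim\sqrt k.$$

*Proof.* Let $u=t/2$, and let $U,V$ be independent $\mathrm{Poi}(u)$ variables. Let $\psi(V)$ be the coefficient of $z^d/d!$ in $e^{-mz}(1+z)^V$. Comparing coefficients in
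$$\mathbb E\big[e^{-m(z+z')}(1+z)^V(1+z')^V\big]=e^{(u-m)(z+z')+uzz'}$$
gives
$$\mathbb E\psi(V)=(u-m)^d,\qquad \mathbb E\psi(V)^2=\sum_{i=0}^d\binom di^2i!\,u^i(u-m)^{2d-2i}.$$
In particular, $\mathbb E|\psi(V)|\lesssim(|u-m|+\sqrt u)^d$.

The numbers $c_\mu:=\mathbb E[\mathbb 1_{U=m}\psi(V)\mid U+V=\mu]$ do not depend on $t$, and
$$w(t)(t/2-m)^d=\sum_\mu c_\mu\,\mathrm{poi}(t,\mu).$$
Each $\mathrm{poi}(\cdot,\mu)$ integrates to $1$, so
$$\sum_\mu|c_\mu|\le\int w(t)\,\mathbb E|\psi(V)|\,dt\lesssim\mathbb E\big(|\Gamma-m|+\sqrt\Gamma\big)^d\lesssim j^d,$$
where $\Gamma$ has the Gamma distribution with shape $m+1$ and scale $1$. The integral in the lemma equals $(2/j)^d\sum_\mu c_\mu g_\mu$, and (2) completes the proof. ∎

Renormalize the linear factors as
$$L_i(t):=\frac{t-y_i}{\max\{j,|2m-y_i|\}},$$
and again let $P:=\prod_iL_i$ and $P_i:=P/L_i$. On $I_j$, whose length is at most $5j$, we have $|L_i(t)|\gtrsim\min\{1,|t-y_i|/j\}$. As a polynomial in $(t-2m)/j$, each $L_i$ has coefficients at most $1$ in absolute value. Lemmas 2 and 5 thus give
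$$\int w|PG|\lesssim\sqrt k,\qquad\Big|\int wP_1G\Big|\lesssim\sqrt k.\tag7$$
Call $I_j$ *near* if some $y_i$ is within distance $j$ of it, and *far* otherwise.

**Near intervals.** There are $\mathcal O(1)$ of these. For each, we claim that $\int_{I_j}|P_1G|\lesssim j\sqrt k$. If $y_1$ is farther than $j$ from $I_j$, then $|L_1|\gtrsim1$ on $I_j$, and (7) suffices. Otherwise, $(t-y_1)P_1=\kappa P$ for some $\kappa\le6j$, and the claim follows from (7) and Lemma 3 with $J=(y_1-j,y_1)$.

Lemma 4, with $s=j$, $d=r-1$, and $M=\min\{k,n/j^2\}$, yields
$$\int_{I_j}|G|\lesssim jM^{1-\frac1r}k^{\frac1{2r}}\le n^{\frac12}M^{\frac12-\frac1r}k^{\frac1{2r}}\le n^{\frac12}k^{\frac12-\frac1{2r}}.\tag8$$

**Far intervals.** Here $|P|\gtrsim1$ on $I_j$. By (7) and (1),
$$\int_{I_j}|G|\lesssim\min\{j\sqrt k,\,n/j\}\le n^{\frac12}k^{\frac14}.$$
If $G(t)\ne0$, then $t$ lies between $\lambda_{(x)}$ and $\lambda'_{(x)}$ for some $x$. By (C3), $\sqrt t$ is then within $\mathcal O(\sqrt{\log(60k)})$ of $\sqrt{\lambda_{(x)}}$. The vector $\lambda$ takes at most $T+1$ values, and each $I_j$ has length $\sqrt2$ on the square-root scale. So $G$ vanishes on all but $\mathcal O(\sqrt{\log(60k)})$ of the intervals. Since $r\ge3$, the far intervals contribute in total
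$$\mathcal O\Big(n^{\frac12}k^{\frac14}\sqrt{\log(60k)}\Big)\lesssim n^{\frac12}k^{\frac12-\frac1{2r}}.\tag9$$

Adding (5), (6), (8), and (9) gives $\int|G|\lesssim ne_r(n,k)$. By (1), this proves Theorem 2(b). ∎

## Appendix B. Lower Bounds in Theorem 1

We use the standard method of two moment-matched priors; see Wu & Yang (2020b). The sparse pair extends the one that Diakonikolas et al. (2018) used for $T=1$.

### B.1. Three Pairs of Priors

Let $r=2T-1$ for learning and $r=2T$ for testing. Let $\gamma:=C_0\varepsilon$ for a large constant $C_0$, and take $\varepsilon_T$ small enough that $\gamma\le1/(4r)$. We prove a separate lower bound for each term of $\mathsf n_r(k,\gamma)\asymp\mathsf n_r(k,\varepsilon)$.

If $\gamma<k^{-1/(2r)}$, direct comparison shows that the dense term is the largest. We therefore need the other two terms only when $\gamma\ge k^{-1/(2r)}$, and in that range both are at most $k$.

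Let $n$ be $c$ times the term under consideration, for a small constant $c\le1/2$. Define
$$b:=n/k,\qquad h:=\gamma b,\qquad\beta_{d,i}:=2^{1-d}\binom di\quad(0\le i\le d).$$
The weights $\beta_{d,i}$ sum to $1$ over each parity of $i$. Moreover, $\sum_i(-1)^i\beta_{d,i}f(i)$ is a multiple of the $d$-th finite difference of $f$, so it vanishes for polynomials of degree less than $d$.

For $\tau\in\{0,1\}$, define a prior $\pi_\tau$ as follows, with all sums over $i\equiv\tau\pmod2$.

- **Dense:** $\pi_\tau:=\sum_i\beta_{r,i}\,\delta_{b+ih}$.
- **Sparse:** $\pi_\tau:=\sum_i\frac{\beta_{r,i}}{1+i\gamma}\,\delta_{b+ih}$, with the remaining mass placed at $0$.
- **Masked:** $\pi_\tau:=b\,\delta_1+(1-b)\sum_i\beta_{r-1,i}\,\delta_{ih}$.

In the last two pairs, $b\le1/2$. We call the atom at $1$ in the third pair the *mask*.

Within each pair, the two priors have the same mean, which lies in $[b,2b]$. If $r=2T-1$, both have exactly $T$ positive atoms. If $r=2T$, one has $T$ positive atoms and the other has $T+1$.

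Draw $\lambda_1,\dots,\lambda_k$ independently from $\pi_\tau$, and then draw $N_x\sim\mathrm{Poi}(\lambda_x)$ independently. Let $\Lambda:=\sum_x\lambda_x$ and, when $\Lambda>0$, let $p:=\lambda/\Lambda$.

### B.2. The Priors Are Indistinguishable

Let $f_\tau$ be the law of one count $N_x$, and let $\nu:=\pi_0-\pi_1$. For any positive atom $u$ of $\pi_0$, we have $f_0(\mu)\ge\pi_0(\{u\})\,\mathrm{poi}(u,\mu)$. Also,
$$\sum_\mu\frac{\mathrm{poi}(t,\mu)\,\mathrm{poi}(t',\mu)}{\mathrm{poi}(u,\mu)}=e^{(t-u)(t'-u)/u}.$$
Expanding the exponential gives
$$\chi^2:=\chi^2(f_1\|f_0)\le\frac1{\pi_0(\{u\})}\sum_{j\ge0}\frac{m_j^2}{j!\,u^j},\qquad m_j:=\int(t-u)^j\,d\nu(t).$$

**Dense.** Take $u=b$. Then $m_j=0$ for $j<r$, and $|m_j|\le2(rh)^j$ in general. Since $h^2/b=\gamma^2b=ck^{-1/r}\le1$,
$$k\chi^2\lesssim k(\gamma^2b)^r=c^r.$$

**Sparse.** Take $u=b$. As $\nu$ has total mass zero, we may subtract $(-b)^j$ from the integrand, which removes the atom at $0$. Thus
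$$m_j=b\sum_i(-1)^i\beta_{r,i}\frac{(ih)^j-(-b)^j}{ih+b}=b\sum_{l<j}(-b)^{j-1-l}\sum_i(-1)^i\beta_{r,i}(ih)^l.$$
The terms with $l<r$ vanish. So $m_j=0$ for $j\le r$, and $|m_j|\le4(r\gamma)^rb^j$ for $j>r$. Therefore
$$k\chi^2\lesssim k\gamma^{2r}b^{r+1}=c^{r+1}.$$

**Masked.** Take $u=1$, for which $\pi_0(\{u\})=b$. The measure $\nu$ is supported in $[0,1]$, so the mean value theorem for finite differences gives $|m_j|\le(jh)^{r-1}$. Therefore
$$k\chi^2\lesssim kh^{2r-2}/b=k\gamma^{2r-2}b^{2r-3}=c^{2r-3}.$$

By Pinsker's inequality, the two laws of $(N_1,\dots,N_k)$ are within total variation distance $\sqrt{k\chi^2/2}$. Fix $c$ so that this is at most $1/20$ in all three cases.

### B.3. The Distributions Are Separated

Call $\lambda$ *typical* if, for each atom $v$ of $\pi_\tau$, the number of entries equal to $v$ is within $\sqrt{20(r+2)k\pi_\tau(\{v\})}$ of its mean. By Chebyshev's inequality, $\lambda$ is typical with probability at least $0.95$.

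For large $k$, a typical $\lambda$ has $\Omega(k)$ entries at each positive atom other than the mask, and at least $n/2$ entries at the mask. The deviation of $\Lambda$ from its mean is:

- $\mathcal O(h\sqrt k)$ for the dense pair, as is seen by subtracting $b$ from every entry;
- $\mathcal O(b\sqrt k)$ for the sparse pair;
- $\mathcal O(\sqrt n+h\sqrt k)$ for the masked pair.

Each deviation is $o(\gamma n)$ as $k\to\infty$, uniformly in $\gamma$. For the first, this follows from $\gamma n=hk$. For the second, we also use $\gamma\ge k^{-1/(2r)}$. For the third, we use in addition that $\gamma^2n=c(k\gamma)^{(2r-4)/(2r-3)}$. In particular, $\Lambda\in[n/2,3n]$.

**Learning.** Let $\lambda^0$ and $\lambda^1$ be typical for $\pi_0$ and $\pi_1$. Both normalized vectors $p^0,p^1$ are $T$-value. The atom of $\pi_1$ with index $i=1$ is at distance at least $h$ from every atom of $\pi_0$. Any matching of $\lambda^0$ to $\lambda^1$ therefore costs $\Omega(kh)=\Omega(\gamma n)$.

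Rescaling $\lambda^1$ to have sum $\Lambda^0$ moves it by $|\Lambda^0-\Lambda^1|=o(\gamma n)$ in $\ell_1$. Hence $\rho(p^0,p^1)\gtrsim\gamma$, which exceeds $2\varepsilon$ when $C_0$ is large. An estimate within $\varepsilon$ of a typical $p$ thus determines $\tau$.

**Testing.** One prior always produces a $T$-value distribution. For the other, surround each of its $T+1$ positive atoms by an open interval, of radius $1/2$ for the mask and radius $h$ otherwise. These intervals are disjoint and avoid $0$.

A nonnegative vector with at most $T$ distinct positive values has no entry in one of the intervals. Its distance from a typical $\lambda$ is therefore $\Omega(\min\{kh,n\})=\Omega(\gamma n)$. So $p$ is at distance $\Omega(\gamma)$ from $\mathcal V_k^T$, which exceeds $\varepsilon$ when $C_0$ is large. A correct test thus determines $\tau$.

**Conclusion.** Arrange the observed symbols in uniformly random order. Given $\lambda$ and the total count, they are i.i.d. from $p$. For typical $\lambda$ and large $k$, the total count is at least $n/4$ with probability at least $0.95$.

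An algorithm that solves either task with at most $n/4$ samples would therefore identify $\tau$ with probability at least $2/3-1/10>0.56$ under each prior. By Section B.2, the average success probability is at most $0.525$. This contradiction proves the lower bounds, and with Corollaries 1 and 3 it proves Theorem 1. ∎

## Appendix C. Remaining Corollaries

**Proof of Corollary 5.** Typical distributions from the dense and sparse pairs satisfy $\max_xp_x\le(b+rh)/(n/2)\le3/k$. Those two lower bounds therefore still apply.

For the upper bounds, restrict $\mathcal C$ to distributions that satisfy the promise. If $n\ge k$, the masked term of $e_r$ is at most the dense term. If $n<k$, then $a\asymp n/k$, and the right-hand side of (5) is of order
$$n(na^r)^{-\frac1{2r-2}}\le n(na^r)^{-\frac1{2r}}\asymp k^{\frac12}n^{\frac12-\frac1{2r}}.$$
The masked term entered Appendix A only through (5). ∎

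**Proof of Corollary 6.** If $|p-q|=\delta\le1/2$, then $|H(p)-H(q)|\le\delta\log(k/\delta)$ (Cover & Thomas, 2006, Theorem 17.3.3). Learning with $\varepsilon$ a small multiple of $1/\log k$ therefore gives the upper bound.

For the lower bound, take $r=2T-1$ and $\gamma=1/(4r)$. Use the sparse pair if $T=2$, and the masked pair otherwise. We have
$$H(p)=\log\Lambda-\Lambda^{-1}\sum_x\lambda_x\log\lambda_x.$$
For typical $\lambda$, the sums $\Lambda$ and $\sum_x\lambda_x\log\lambda_x$ are within $\mathcal O(\sqrt n)$ and $\mathcal O(\sqrt n\log k)$ of their means, respectively. The typical entropies under the two priors therefore differ by at least
$$\frac1{2b}\Big|\int t\log t\,d\nu(t)\Big|-o(1).$$
For the sparse and masked pairs, the integral equals, respectively,
$$b\sum_i(-1)^i\beta_{r,i}\log(1+i\gamma)\qquad\text{and}\qquad(1-b)\gamma b\sum_i(-1)^i\beta_{r-1,i}\,i\log i.$$
Both sums are nonzero constants, by the mean value theorem for finite differences. The entropies thus differ by $\Omega(1)$, and the conclusion of Section B.3 applies. ∎
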